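# Transcendence and Continuity of the Value Function in Mixed-Integer Optimal Control of Hyperbolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** How does the optimal value of a mixed-integer control problem depend on the wave speeds of the controlled system? We consider strictly hyperbolic semilinear systems on an interval, with any number of constant nonzero speeds and a compact control set. The control acts in the source term and at one end, the incoming waves at the other end are prescribed, and the cost is an integral over space and time. We prove that the optimal value is continuous wherever the ratios of the speeds are algebraically independent over $\mathbb Q$. More precisely, on compact sets of speeds and up to any given error, it is uniformly continuous on each of finitely many semialgebraic pieces defined over $\mathbb Q$. For positive speeds the condition is sharp: every integer polynomial relation between the ratios produces a jump in some problem with finitely many modes, linear dynamics and a convex cost. For two positive speeds, the value can thus jump at the ratio $\sqrt2$, but never at the ratio $\pi$.

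*Keywords:* mixed-integer optimal control; optimal value function; hyperbolic systems; boundary switching; resonance; Gowers norms

## 1. Introduction

Switching a valve at the end of a pipe creates waves, and the speeds of these waves are never known exactly. In this paper we ask whether the optimal value of such a mixed-integer optimal control problem depends continuously on the speeds. The answer turns out to be arithmetic.

For finite-dimensional mixed-integer programs, stability of the optimal value is tied to Slater-type conditions [8, 18]. Gugat and Hante [9] carried this over to evolution equations $\dot y=Ay+f(t,y,u,v)$. They proved local Lipschitz continuity with respect to initial data and costs and, for linear-convex problems with Slater points, with respect to mixed control constraints. In their analysis the generator $A$ is fixed and the control enters the dynamics only through $f$. For such distributed controls, fast switching averages out in the state, which is the basis of the relaxation methods in [10, 11]. A switched boundary condition behaves differently, because its oscillations are transported into the domain.

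Arithmetic is known to matter when a control is evaluated at several delayed times. The form of the relaxed problem then depends on whether the delays are commensurate [15, 16]. Continuity with respect to delays was obtained under convexity assumptions in [3]. Commensurability is a linear relation between travel times. In our problems no wave is reflected at the far end, and the mechanism is a different one. Oscillations interact in the interior, as in resonant nonlinear geometric optics [12]. The following example indicates why this brings in polynomial relations.

**Example 1.** Let two waves with speeds $0<\lambda_1<\lambda_2$ transport the control, so that $y_i(t,x)=w(t-x/\lambda_i)$, and put $r=\lambda_1/\lambda_2$. Let $w=(\theta_0,\theta_1,\theta_2)$ consist of three angles. For every frequency $\xi$, the control $\theta_k(t)=\xi r^kt$ satisfies
$$
\theta_{k+1}(t-x/\lambda_1)-\theta_{k+1}(t)=\theta_k(t-x/\lambda_2)-\theta_k(t),\qquad k=0,1 .
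$$
These identities involve only $w(t)$ and $y(t,x)$, so a running cost can penalize their violation. The angle $2\theta_2-\theta_0=\xi(2r^2-1)t$ oscillates as fast as we like, unless $r=1/\sqrt2$. In Section 5 we show that a cost rewarding this oscillation has a jump in its optimal value at $r=1/\sqrt2$, even when the angles take only finitely many values.

Our main result says that algebraic relations of this kind are the only source of discontinuity. For the class of problems in Section 2 we prove the following.

* On a compact set of speeds and up to any given error, the value function is uniformly continuous on each of finitely many pieces, which are defined by integer polynomials in the ratios of the speeds (Theorem 1).
* It is therefore continuous wherever these ratios are algebraically independent, and it has one-sided limits in every direction at every point (Corollary 1).
* For positive speeds, every algebraic relation causes a jump in a linear-convex problem with finitely many modes (Theorem 2). With an infinite compact control set, a single problem has all of these jumps (Corollary 2).

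The positive results require no convexity, no bound on the number of switches and no regularity of minimizing controls. We are not aware of an earlier continuity result for this class of problems.

The proof replaces a nearly optimal control by a function of a flow on a nilmanifold, and then builds a second flow that produces almost the same cost for the perturbed speeds. We rely on the inverse theorem of Green, Tao and Ziegler [7] and on the equidistribution theorem of Green and Tao [6]. Lemmas 3–5 and the factorization in Lemma 6 are real-variable versions of standard arguments from [6, 7, 17]. The strategy of moving the structured part of a function to another setting was used by Croot [5] and by Candela and Sisask [4] for cyclic groups of different orders. Tame geometry and nilmanifolds were combined for other purposes by Peterzil and Starchenko [13]. The key observation here is that the existence of the second flow follows from conditions on the speeds that are semialgebraic over $\mathbb Q$.

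## 2. Setting and Preliminaries

Let $n\ge2$, $1\le m\le n$, $q\ge1$ and $T>0$. The parameter is the vector of speeds in
$$
\Lambda=\{\lambda\in\mathbb R^n:\ \lambda_{m+1}<\dots<\lambda_n<0<\lambda_1<\dots<\lambda_m\}.
$$
The state $y=(y_1,\dots,y_n)$ has components $y_i(t,x)\in\mathbb R^q$, and $y_-=(y_{m+1},\dots,y_n)$ is absent if $m=n$. On $[0,T]\times[0,1]$ we consider the control system
$$
\begin{aligned}
\partial_ty_i+\lambda_i\partial_xy_i&=f_i(t,x,y,w(t)), && i=1,\dots,n,\\
y_i(t,0)&=b_i(t,y_-(t,0),w(t)), && i\le m,\\
y_i(t,1)&=b_i(t), && i>m,\\
y(0,x)&=y^0(x).
\end{aligned}\tag{1}
$$
A control is a Borel function $w\colon\mathbb R\to W$, of which only the values on $[0,T]$ matter. The cost and the optimal value are
$$
J(\lambda,w)=\int_0^T\!\!\int_0^1\ell(t,x,y(t,x),w(t))\,dx\,dt,\qquad \nu(\lambda)=\inf_wJ(\lambda,w).\tag{2}
$$

**Assumption 1.** The set $W$ is a nonempty compact metric space. The functions $f$, $b$, $\ell$ and $y^0$ are continuous. The functions $f$ and $b$ are Lipschitz continuous in the state, uniformly in their other arguments.

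This assumption is in force throughout. The mixed-integer case is $W=\{(u,v)\in U\times\mathcal V: g^v(u)\le0\}$ with $U$ compact, $\mathcal V$ finite and continuous constraint functions $g^v$.

We write $\sigma_i=1/\lambda_i$ and $r_i=\lambda_1/\lambda_i$, and we set $\sigma_0=r_0=0$. Then $r_1=1$, and $r_0,\dots,r_n$ are pairwise distinct. The *ratios of the speeds* are
$$
r=r(\lambda)=(r_2,\dots,r_n).
$$

**Definition 1.** Let $x_i^*=0$ for $i\le m$ and $x_i^*=1$ for $i>m$. A bounded Borel function $y$ is a *solution* of (1) if
$$
y_i(t,x)=a_i\bigl(t-\sigma_i(x-x_i^*)\bigr)+\sigma_i\int_{x_i^*}^xf_i[t-\sigma_i(x-\xi),\xi]\,d\xi .\tag{3}
$$
Here $f_i[s,\xi]=f_i(s,\xi,y(s,\xi),w(s))$ for $s\ge0$, and $f_i[s,\xi]=0$ for $s<0$. The function $a_i(s)$ is the boundary value prescribed in (1) for $s\ge0$, and $a_i(s)=y_i^0(x_i^*-\lambda_is)$ for $s<0$.

Given an approximation $y$, evaluate the right-hand side of (3) first for $i>m$. Then evaluate it for $i\le m$, using the new values of $y_-(\cdot,0)$. For large $\kappa$ this map is a contraction in the norm $\sup e^{-\kappa t}|y(t,x)|$. Hence there is a unique solution. The iterates starting from $0$ are bounded and converge to it, uniformly in $w$ and locally uniformly in $\lambda$.

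We first eliminate the differential equation. For $d\ge1$, $j\in\mathcal J=\{0,\dots,n\}^d$ and $z\in\mathbb R^{d+1}$, let
$$
L_j(r,z)=z_0-r_{j_1}z_1-\dots-r_{j_d}z_d .
$$
For every $\lambda\in\Lambda$ these linear forms are pairwise non-proportional.

**Lemma 1.** *Let $K\subset\Lambda$ be compact and $\varepsilon>0$. There are a finite set $W_0\subset W$, an integer $d\ge1$ and a continuous function $\Phi\colon K\times\mathbb R^{d+1}\times W_0^{\mathcal J}\to\mathbb R$ with compact support such that*
$$
\hat J(\lambda,w)=\int\Phi\bigl(\lambda,z,(w(L_j(r,z)))_{j\in\mathcal J}\bigr)\,dz,\qquad \hat\nu(\lambda)=\inf_{w\colon\mathbb R\to W_0}\hat J(\lambda,w)
$$
*satisfy $|\nu-\hat\nu|\le\varepsilon$ on $K$.*

*Proof.* All approximations below are uniform in $\lambda\in K$ and in $w$. Replace $y$ in (2) by a sufficiently late iterate. The resulting cost changes little if $f$, $b$ and $\ell$ are changed by a uniformly small amount on bounded sets. We may therefore replace $w(t)$ by a nearest point of a fine finite net $W_0$. We may also replace $f$, $b$ and $\ell$ by polynomials in the state, with coefficients that are continuous in $(t,x)$ for each element of $W_0$.

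We claim that every component of every iterate at $(t,x)$ is a finite sum of integrals over auxiliary variables $x_2,x_3,\dots\in[0,1]$ with the following structure. Each variable $x_l$ is attached to a fixed family $i_l\in\{1,\dots,n\}$. The integrand is a coefficient independent of $w$, multiplied by finitely many factors $\mathbf 1[w(L)=a]$, where $a\in W_0$ and
$$
L=t-\sigma_{j_1}x+\sum_{l\ge2}(\sigma_{i_l}-\sigma_{j_l})x_l,\qquad j_l\in\{0,\dots,n\}.\tag{4}
$$

This follows by induction.

* The value $w(t)$ has the form (4), with $j_1=0$.
* In a product we use separate variables for the factors. A variable $x_l$ that does not occur in $L$ corresponds to $j_l=i_l$.
* Evaluation at $(t-\sigma_i(x-\xi),\xi)$ turns $t-\sigma_{j_1}x$ into $t-\sigma_ix+(\sigma_i-\sigma_{j_1})\xi$. We attach the new variable $\xi$ to the family $i$.
* Evaluation at $(t-\sigma_ix,0)$ turns $t-\sigma_{j_1}x$ into $t-\sigma_ix$.
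* The initial data and the boundary data at $x=1$ contribute only to the coefficients.

The approximate cost is thus a finite sum of such integrals, now also over $t$ and $x_1=x$. Adding dummy variables, we write it as one integral. The substitution $z_0=t+\sum_{l\ge2}\sigma_{i_l}x_l$ and $z_l=\sigma_1x_l$ for $l\ge1$ turns (4) into $L_j(r,z)$.

The resulting coefficients are bounded and supported in a fixed compact set. They are built from continuous functions and from indicators of half-spaces that depend continuously on $\lambda$. Hence they depend continuously on $\lambda$ as elements of $L^1(\mathbb R^{d+1})$. They can therefore be approximated in $L^1$, uniformly on $K$, by jointly continuous functions with compact support. ∎

Let $\mathcal P\subset\mathbb R^{W_0}$ be the simplex of probability vectors. For a Borel function $\alpha\colon\mathbb R\to\mathcal P$ we put
$$
\hat J(\lambda,\alpha)=\int\sum_{a\in W_0^{\mathcal J}}\Phi(\lambda,z,a)\prod_{j\in\mathcal J}\alpha_{a_j}(L_j(r,z))\,dz .\tag{5}
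$$
This extends the previous definition if the elements of $W_0$ are identified with the vertices of $\mathcal P$.

**Lemma 2.** *We have $\hat\nu(\lambda)\le\hat J(\lambda,\alpha)$ for every continuous $\alpha\colon\mathbb R\to\mathcal P$. Moreover, $\nu$ is upper semicontinuous on $\Lambda$.*

*Proof.* Let $w$ be constant on each interval $[i\eta,(i+1)\eta)$, $i\in\mathbb Z$, with independent random values of law $\alpha(i\eta)$. For almost every $z$ the numbers $L_j(r,z)$ are distinct, so they lie in distinct intervals when $\eta$ is small. By dominated convergence, the expectation of $\hat J(\lambda,w)$ tends to $\hat J(\lambda,\alpha)$ as $\eta\to0$. This proves the inequality.

The expression (5) is continuous in $\lambda$ for continuous $\alpha$. By approximation in $L^1_{\rm loc}$, it is so for every $\alpha$. Hence $\hat\nu$ is upper semicontinuous, and Lemma 1 gives the same for $\nu$. ∎

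## 3. Structure of oscillating controls

In this section we describe the part of a control that affects the cost. We fix the objects from Lemma 1 and put $k=|\mathcal J|-1\ge2$. We also fix a compact interval $I$ that contains every $L_j(r,z)$ for which $\Phi(\lambda,z,\cdot)\ne0$.

The Gowers norm of a bounded real function $\phi$ with compact support is given by
$$
\|\phi\|_{U^k}^{2^k}=\int_{\mathbb R}\int_{\mathbb R^k}\prod_{\omega\in\{0,1\}^k}\phi(s+\omega\cdot h)\,dh\,ds .
$$
We refer to [17] for its elementary properties.

**Lemma 3.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $\alpha,\beta\colon\mathbb R\to\mathcal P$ satisfy $\|(\alpha_a-\beta_a)\mathbf 1_I\|_{U^k}\le\delta$ for all $a\in W_0$, then $|\hat J(\lambda,\alpha)-\hat J(\lambda,\beta)|\le\varepsilon$ for all $\lambda\in K$.*

*Proof.* By telescoping, it suffices to estimate $\int\Phi(\lambda,z,a)\prod_j\phi_j(L_j(r,z))\,dz$, where $|\phi_j|\le1$ and one factor $\phi=\phi_{j^*}$ has Gowers norm at most $\delta$.

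For each of the $k$ indices $j\ne j^*$ choose a vector $u_j$ with $L_j(r,u_j)=0$ and $L_{j^*}(r,u_j)=1$. These vectors can be chosen bounded on $K$. In the product, replace $z$ by $z+\sum h_ju_j$ and average over $h\in[0,\theta]^k$. By the uniform continuity of $\Phi$, this causes an error that tends to $0$ with $\theta$, uniformly in $\lambda$ and the $\phi_j$.

For fixed $z$, the factor $\phi_j$ with $j\ne j^*$ does not depend on $h_j$. After $k$ applications of the Cauchy–Schwarz inequality, the average is bounded by $Q(L_{j^*}(r,z))^{1/2^k}$, where
$$
Q(s)=\theta^{-2k}\int_{[0,\theta]^{2k}}\prod_{\omega\in\{0,1\}^k}\phi\Bigl(s+\sum_jh_j^{(\omega_j)}\Bigr)\,dh^{(0)}dh^{(1)}\ge0 .
$$
Now $\int Q=\iint\rho(h)\prod_\omega\phi(s+\omega\cdot h)\,dh\,ds$, where $\rho$ is the density of $h^{(1)}-h^{(0)}$. The Fourier transform of $\rho$ is nonnegative and has integral $\rho(0)=\theta^{-k}$.

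Expand $\rho$ into linear phases. The Gowers–Cauchy–Schwarz inequality and the invariance of the norm under multiplication by linear phases give $\int Q\le\theta^{-k}\delta^{2^k}$. By Hölder's inequality, the averaged integral is at most $C\theta^{-k/2^k}\delta$. We choose first $\theta$ and then $\delta$. ∎

A *nilmanifold* is a quotient $G/\Gamma$ of a connected, simply connected nilpotent Lie group by a discrete cocompact subgroup. We recall some facts from [14, Chapter II] and fix terminology.

* The map $\exp\colon\mathfrak g\to G$ is a diffeomorphism. In coordinates given by a basis of $\mathfrak g$ contained in $\log\Gamma$, the group law is polynomial with rational coefficients.
* A connected subgroup $H$ is *rational* if its Lie algebra is defined over $\mathbb Q$. Then $H/(H\cap\Gamma)$ is a nilmanifold. The terms of the lower central series are rational.
* A *character* of $H$ is a continuous homomorphism $\chi\colon H\to\mathbb R$ with $\chi(H\cap\Gamma)\subset\mathbb Z$. In coordinates it is a rational linear form. So there are countably many characters, and their kernels are rational subgroups.
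* A map into $G$ is *polynomial* if its logarithm is. Its degree and coefficients are those of the logarithm, and $\|\cdot\|$ denotes the Euclidean norm of the vector of coefficients.

We use the following two theorems.

**(A) Inverse theorem** [7, Theorem 1.3]. *For $k\ge2$ and $\delta>0$ there are $c,C>0$ and finitely many nilmanifolds, with fixed smooth metrics, such that the following holds. Let $\phi\colon\{1,\dots,M\}\to[-1,1]$ have discrete $U^k$ norm at least $\delta$ times that of the indicator of $\{1,\dots,M\}$. Then*
$$
\Bigl|\frac1M\sum_{i=1}^M\phi(i)F(g^i\zeta)\Bigr|\ge c
$$
*for one of these nilmanifolds $G/\Gamma$, some $g\in G$ and $\zeta\in G/\Gamma$, and some $C$-Lipschitz function $F\colon G/\Gamma\to\mathbb C$ with $|F|\le1$.*

**(B) Equidistribution theorem** [6, Theorem 2.9]. *Let $H/\Gamma$ be a nilmanifold with invariant probability measure $\mu$, let $F$ be a Lipschitz function on it, and let $D\in\mathbb N$ and $\delta>0$. There are $C>0$ and finitely many nonzero characters such that the following holds. If $h\colon\mathbb R\to H$ is polynomial of degree at most $D$ and*
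$$
\Bigl|\frac1M\sum_{i=1}^MF(h(i)\Gamma)-\int F\,d\mu\Bigr|>\delta,
$$
*then one of these characters satisfies $M\operatorname{dist}\bigl(\chi(h(1))-\chi(h(0)),\mathbb Z\bigr)\le C$.*

Statement (B) is the bound on the first Taylor coefficient in the cited theorem. It is applied to the filtration whose $i$-th group is the $\lceil i/D\rceil$-th term of the lower central series.

**Definition 2.** A *nilfamily* is a sequence of functions
$$
\beta_N(s)=F(\exp(sX_N)\Gamma),\qquad s\in\mathbb R,
$$
where the nilmanifold $G/\Gamma$ and the continuous function $F$ are fixed, and the $X_N\in\mathfrak g$ are arbitrary. We call it $\mathcal P$-valued if $F$ is.

Taking products of nilmanifolds, we see that a continuous function of finitely many nilfamilies is a nilfamily.

**Lemma 4.** *Let $\alpha_N\colon\mathbb R\to\mathcal P$ be Borel functions and $\delta>0$. Along a subsequence there is a $\mathcal P$-valued nilfamily $\beta_N$ with $\|(\alpha_{N,a}-\beta_{N,a})\mathbf 1_I\|_{U^k}\le\delta$ for all $a\in W_0$.*

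*Proof. Step 1.* We show that there is $c_0=c_0(k,\delta,I)>0$ with the following property. If $\phi_N\colon\mathbb R\to[-1,1]$ vanish outside $I$ and $\|\phi_N\|_{U^k}>\delta$, then along a subsequence $\int\phi_N\psi_N\ge c_0$ for some nilfamily $\psi_N$ given by a function with values in $[-1,1]$.

After an arbitrarily small change in $L^1$, we may assume that $\phi_N$ is continuous. Sample it on the grid $\eta\mathbb Z\cap I$. As $\eta\to0$, the quotient of discrete norms in (A) tends to $\|\phi_N\|_{U^k}/\|\mathbf 1_I\|_{U^k}$. We apply (A) with a sufficiently small mesh $\eta_N$. Taking real or imaginary parts and changing the sign, we make the function in (A) real and the correlation positive.

Along a subsequence the nilmanifold is fixed and the Lipschitz functions converge uniformly to some $F$. Since $\phi_N$ is nearly constant on each cell of the grid, we obtain, for a suitable $c_0$,
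$$
\int\phi_N(s)\sin^2(\pi s/\eta_N)\,F\bigl(g_N^{\lfloor s/\eta_N\rfloor}\zeta_N\bigr)\,ds\ge2c_0 .\tag{6}
$$

We remove the integer part by a suspension. Let $\mathfrak g_0=\mathfrak g_1=\mathfrak g$ and $\mathfrak g_{i+1}=[\mathfrak g,\mathfrak g_i]$ for $i\ge1$. The polynomials $u\mapsto\sum_iu^iY_i$ with $Y_i\in\mathfrak g_i$ form a finite-dimensional nilpotent Lie algebra $\mathfrak p$, on which $d/du$ is a nilpotent derivation. Hence $\tilde G=\mathbb R\times\exp\mathfrak p$, with the product
$$
(\rho,\gamma)(\rho',\gamma')=\bigl(\rho+\rho',\ \gamma(\cdot+\rho')\,\gamma'\bigr),
$$
is a connected, simply connected nilpotent Lie group.

The subgroup $\tilde\Gamma=\{(\rho,\gamma):\rho\in\mathbb Z,\ \gamma(\mathbb Z)\subset\Gamma\}$ is discrete, because $\gamma$ is determined by its values at finitely many integers. It contains the unit shift and the maps $u\mapsto\exp(u^iY)$ with $Y\in\mathfrak g_i\cap\log\Gamma$. The logarithms of these elements span the Lie algebra of $\tilde G$. So $\tilde\Gamma$ lies in no proper connected closed subgroup, and it is cocompact by [14, Theorem 2.1]. The function
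$$
\tilde F\bigl((\rho,\gamma)\tilde\Gamma\bigr)=\sin^2(\pi\rho)\,F\bigl(\gamma(-\lfloor\rho\rfloor)\Gamma\bigr)
$$
is well defined and continuous.

Write $\zeta_N=\bar g_N\Gamma$ and let $\gamma_N(u)=g_N^{-u}\bar g_N$, which belongs to $\exp\mathfrak p$. The function multiplying $\phi_N$ in (6) equals $\tilde F\bigl((s/\eta_N,1)(0,\gamma_N)\tilde\Gamma\bigr)$.

Choose $A_N$ in a fixed compact subset of $\tilde G$ with $A_N\tilde\Gamma=(0,\gamma_N)\tilde\Gamma$, and assume that $A_N\to A$. The map $s\mapsto A_N^{-1}(s/\eta_N,1)A_N$ is a one-parameter subgroup $\exp(sX_N)$. For large $N$, the nilfamily $\psi_N(s)=\tilde F(A\exp(sX_N)\tilde\Gamma)$ has the required property.

*Step 2.* Start with a constant nilfamily $\beta_N\in\mathcal P$. Suppose that the assertion fails for some $a$ and infinitely many $N$. Apply Step 1 to $\phi_N=(\alpha_{N,a}-\beta_{N,a})\mathbf 1_I$, add $c_0\psi_N/|I|$ to the component $a$ of $\beta_N$, and project the result onto $\mathcal P$.

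Along a subsequence this gives a new $\mathcal P$-valued nilfamily. For it, $\int_I|\alpha_N-\beta_N|^2$ is smaller by at least $c_0^2/|I|$. Since this integral is at most $2|I|$, the procedure stops after finitely many steps. ∎

**Lemma 5.** *Let $H/\Gamma$ be a nilmanifold, and let $h_N\colon\mathbb R^{d+1}\to H$ be polynomials of bounded degree with $h_N(0)=1$. Suppose that $\|\chi\circ h_N\|\to\infty$ for every nonzero character $\chi$. Then, for every continuous $\Psi$ with compact support,*
$$
\int\Psi(z,h_N(z)\Gamma)\,dz\to\iint\Psi(z,\zeta)\,d\mu(\zeta)\,dz .
$$

*Proof.* It suffices to find, within any subsequence, a further subsequence along which this holds. By a diagonal argument we may assume that $\chi\circ h_N/\|\chi\circ h_N\|\to Q_\chi$ for every $\chi\ne0$. Each $Q_\chi$ is a nonconstant polynomial. As there are countably many characters, there is a direction $u$ such that no $\partial_uQ_\chi$ vanishes identically. Thus, for almost every $z$,
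$$
|\partial_u(\chi\circ h_N)(z)|\to\infty\quad\text{for all }\chi\ne0.\tag{7}
$$

Fix such a $z$, a Lipschitz function $F$ and $\theta>0$. We claim that
$$
\frac1\theta\int_0^\theta F(h_N(z+su)\Gamma)\,ds\to\int F\,d\mu .\tag{8}
$$
Otherwise the two sides differ by more than some $\delta>0$ for infinitely many $N$. For each such $N$ and all large $M$, we can apply (B) to $i\mapsto h_N(z+i\theta u/M)$. Letting $M\to\infty$ gives $\theta|\partial_u(\chi\circ h_N)(z)|\le C$ for some $\chi$ in a fixed finite set. This contradicts (7).

Now let $\Psi(z,\zeta)=\varphi(z)F(\zeta)$. Replacing $F(h_N(z)\Gamma)$ by the average in (8) causes an error that tends to $0$ with $\theta$, uniformly in $N$. Dominated convergence proves the assertion for such products. Their linear combinations are dense, which gives the general case. ∎

## 4. Perturbation of the speeds

In this section we transfer nearly optimal controls from one vector of speeds to another. A subset of $\mathbb R^p$ is *$\mathbb Q$-semialgebraic* if it is a finite union of sets defined by finitely many conditions $P=0$ or $P>0$, where the polynomials $P$ have integer coefficients. There are countably many such sets. By the Tarski–Seidenberg theorem [2], their images under coordinate projections are again $\mathbb Q$-semialgebraic.

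We call two sequences $\lambda^N,\tilde\lambda^N\in K$ *indistinguishable* if they have the same limit and, for every $\mathbb Q$-semialgebraic set $S\subset\mathbb R^{n-1}$,
$$
r(\lambda^N)\in S\iff r(\tilde\lambda^N)\in S\qquad\text{for all large }N.
$$
This property passes to subsequences.

**Lemma 6.** *Let $\lambda^N$ and $\tilde\lambda^N$ be indistinguishable, and let $\beta_N$ be a $\mathcal P$-valued nilfamily. Along a subsequence there is a $\mathcal P$-valued nilfamily $\tilde\beta_N$ with*
$$
\hat J(\lambda^N,\beta_N)-\hat J(\tilde\lambda^N,\tilde\beta_N)\to0 .
$$

*Proof.* Let $\bar\lambda$ be the common limit, and write $\beta_N(s)=F(\exp(sX_N)\Gamma)$. For $r\in\mathbb R^{n-1}$ and $X\in\mathfrak g$ define the polynomial map
$$
g_{r,X}(z)=\bigl(\exp(L_j(r,z)X)\bigr)_{j\in\mathcal J}\in G^{\mathcal J}.
$$
Put $\Psi(\lambda,z,\zeta)=\sum_a\Phi(\lambda,z,a)\prod_jF_{a_j}(\zeta_j)$ for $\zeta\in(G/\Gamma)^{\mathcal J}$. By (5), every function $\beta(s)=F(\exp(sX)\Gamma)$ satisfies
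$$
\hat J(\lambda,\beta)=\int\Psi\bigl(\lambda,z,g_{r(\lambda),X}(z)\Gamma^{\mathcal J}\bigr)\,dz .\tag{9}
$$

*Step 1: factorization.* Consider factorizations, valid along some subsequence, of the form
$$
g_{r(\lambda^N),X_N}=B_Nh_N .
$$
Here $B_N$ and $h_N$ are polynomials of bounded degree that equal $1$ at $z=0$, the norms $\|B_N\|$ are bounded, and the $h_N$ take values in a fixed rational subgroup $H\subset G^{\mathcal J}$. One such factorization has $B_N=1$ and $H=G^{\mathcal J}$. We choose one for which $\dim H$ is minimal.

Then $\|\chi\circ h_N\|\to\infty$ for every nonzero character $\chi$ of $H$. Indeed, suppose that these norms are bounded along a subsequence, and pick $Y$ in the Lie algebra of $H$ with $\chi(\exp Y)=1$. The factors
$$
B_N\exp\bigl(\chi(h_N)Y\bigr)\qquad\text{and}\qquad\exp\bigl(-\chi(h_N)Y\bigr)h_N
$$
give a factorization with the smaller group $\ker\chi$.

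We may also assume that the coefficients of $B_N$ converge to those of a polynomial $B$. Let $\mu$ be the invariant probability measure on $H/(H\cap\Gamma^{\mathcal J})$. By (9), the uniform continuity of $\Psi$ and Lemma 5,
$$
\hat J(\lambda^N,\beta_N)\to\iint\Psi(\bar\lambda,z,B(z)\zeta)\,d\mu(\zeta)\,dz .\tag{10}
$$

*Step 2: elimination of the flow.* Let $D$ bound the degrees of the $B_N$, and let $\chi_1,\chi_2,\dots$ be the nonzero characters of $H$, if there are any. For $M\in\mathbb N$ choose a polynomial $B^{(M)}$ of degree at most $D$ with rational coefficients such that $\|B^{(M)}-B\|<1/M$.

Let $S_M$ be the set of all $r\in\mathbb R^{n-1}$ for which there exist $X\in\mathfrak g$ and a polynomial $\tilde B$ of degree at most $D$ with $\tilde B(0)=1$ such that

1. $\|\tilde B-B^{(M)}\|<2/M$,
2. the polynomial $\tilde h=\tilde B^{-1}g_{r,X}$ takes values in $H$,
3. $\|\chi_i\circ\tilde h\|>M$ for all $i\le M$.

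The group law, the subgroup $H$, its characters and the forms $L_j$ are all defined over $\mathbb Q$. So conditions 1–3 are polynomial equations and inequalities with rational coefficients in $r$, $X$ and the coefficients of $\tilde B$. Hence $S_M$ is $\mathbb Q$-semialgebraic.

By Step 1, $r(\lambda^N)\in S_M$ for all large $N$. The same then holds for $r(\tilde\lambda^N)$. We can therefore choose $M(N)\to\infty$ with $r(\tilde\lambda^N)\in S_{M(N)}$ for large $N$. This provides elements $\tilde X_N\in\mathfrak g$ and factorizations
$$
g_{r(\tilde\lambda^N),\tilde X_N}=\tilde B_N\tilde h_N .
$$
Here $\tilde B_N\to B$, and the $\tilde h_N$ satisfy the hypotheses of Lemma 5 for the same group $H$. For $\tilde\beta_N(s)=F(\exp(s\tilde X_N)\Gamma)$, the values $\hat J(\tilde\lambda^N,\tilde\beta_N)$ thus converge to the right-hand side of (10) as well. ∎

We can now prove the main result.

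**Theorem 1.** *Let Assumption 1 hold, let $K\subset\Lambda$ be compact and let $\varepsilon>0$. Then there are $\eta>0$ and a partition of $\mathbb R^{n-1}$ into finitely many $\mathbb Q$-semialgebraic sets such that*
$$
|\nu(\lambda)-\nu(\tilde\lambda)|\le\varepsilon
$$
*whenever $\lambda,\tilde\lambda\in K$, $|\lambda-\tilde\lambda|\le\eta$, and $r(\lambda)$ and $r(\tilde\lambda)$ lie in the same set of the partition.*

*Proof.* Suppose not. Enumerate the $\mathbb Q$-semialgebraic subsets of $\mathbb R^{n-1}$. Apply the negation to $\eta=1/N$ and to the partition generated by the first $N$ of them. After passing to a subsequence, we obtain indistinguishable sequences with $\nu(\tilde\lambda^N)>\nu(\lambda^N)+\varepsilon$. Lemma 1 with the tolerance $\varepsilon/4$ gives
$$
\hat\nu(\tilde\lambda^N)>\hat\nu(\lambda^N)+\varepsilon/2 .\tag{11}
$$

Choose controls $w_N$ with $\hat J(\lambda^N,w_N)\le\hat\nu(\lambda^N)+1/N$. By Lemmas 3 and 4, along a subsequence there is a $\mathcal P$-valued nilfamily with
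$$
\hat J(\lambda^N,\beta_N)\le\hat J(\lambda^N,w_N)+\varepsilon/4 .
$$
Let $\tilde\beta_N$ be given by Lemma 6. These functions are continuous, so Lemma 2 yields
$$
\hat\nu(\tilde\lambda^N)\le\hat J(\tilde\lambda^N,\tilde\beta_N)\le\hat\nu(\lambda^N)+\varepsilon/4+o(1).
$$
This contradicts (11). ∎

**Corollary 1.** *Under Assumption 1 the following statements hold.*

1. *For every compact $K\subset\Lambda$ and $\varepsilon>0$ there is a nonzero polynomial $P\in\mathbb Z[r_2,\dots,r_n]$ such that $\limsup_{\tilde\lambda\to\lambda}|\nu(\tilde\lambda)-\nu(\lambda)|\le\varepsilon$ at every interior point $\lambda$ of $K$ with $P(r(\lambda))\ne0$.*
2. *The function $\nu$ is continuous at every $\lambda$ for which $\lambda_1/\lambda_2,\dots,\lambda_1/\lambda_n$ are algebraically independent over $\mathbb Q$. In particular, it is continuous almost everywhere.*
3. *The limit $\lim_{s\downarrow0}\nu(\lambda+su)$ exists for all $\lambda\in\Lambda$ and $u\in\mathbb R^n$.*

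*Proof.* Let $P$ be the product of the nonzero polynomials that define the partition in Theorem 1. If $P(r(\lambda))\ne0$, all of them have constant sign near $r(\lambda)$. A neighborhood of $r(\lambda)$ then lies in one set of the partition. This proves 1, and 2 follows since $\varepsilon$ is arbitrary.

Along $s\mapsto r(\lambda+su)$, each of these polynomials becomes a rational function of $s$, and so has constant sign for small $s>0$. Theorem 1 then gives the Cauchy criterion for the limit in 3. ∎

**Remark 1.** For $n=2$, jumps larger than $\varepsilon$ occur in a compact set of speeds only at finitely many ratios, all of them algebraic. This applies, for instance, to semilinear pipe flow with the speeds $\bar u\pm c$, Lipschitz friction, a switched nonlinear boundary condition at one end and a prescribed incoming wave at the other. Its value function (2) is continuous at every transcendental Mach number $\bar u/c\in(0,1)$.

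## 5. Example

We now make Example 1 rigorous for an arbitrary polynomial. In this section all speeds are positive, that is, $m=n$. Thus $0<r_i<1$ for $i\ge2$. The second step of the proof is a linearity test in the spirit of [1].

**Theorem 2.** *Let $m=n$, let $K\subset\Lambda$ be compact, and let $P\in\mathbb Z[r_2,\dots,r_n]$ be nonconstant. For every $T>0$ there is a problem (1)–(2), for a suitable $q$, with a finite set $W=\mathcal V$, with $f=0$, and with $\ell$ convex and piecewise affine in $y$, such that for $\lambda\in K$*
$$
\nu(\lambda)\ge0\quad\text{if }P(r(\lambda))=0,\qquad\qquad\nu(\lambda)\le-1\quad\text{if }P(r(\lambda))\ne0 .
$$

*Proof.* Write $P=\sum_\mu p_\mu r^\mu$, where $\mu$ runs through the set $\mathcal M$ of multi-indices with $|\mu|\le\deg P$. Let $e_i$ be the multi-index of the variable $r_i$. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|\cdot|_{\mathbb T}$ be the distance to $0$.

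For a Borel function $\theta=(\theta_\mu)\colon\mathbb R\to\mathbb T^{\mathcal M}$ put $D_\mu(t,h)=\theta_\mu(t-h)-\theta_\mu(t)$, and define
$$
\begin{aligned}
R(t,x)&=\sum_{i=2}^n\ \sum_{|\mu|<\deg P}\bigl|D_{\mu+e_i}(t,\sigma_1x)-D_\mu(t,\sigma_ix)\bigr|_{\mathbb T},\\
\Theta(t,x)&=\Bigl|\sum_\mu p_\mu D_\mu(t,\sigma_1x)\Bigr|_{\mathbb T}.
\end{aligned}
$$
Both are fixed functions, independent of $\lambda$, of the values $\theta(t),\theta(t-\sigma_1x),\dots,\theta(t-\sigma_nx)$.

Choose $x_0\in(0,1]$ with $\sigma_1x_0\le T/4$ on $K$, and put $h_0=\frac12x_0\min_K\sigma_1\le T/8$. Let $\omega_0\ge0$ be a continuous function on $[0,T]\times[0,1]$ that equals $1$ on $[T/2,T]\times[0,x_0/2]$ and vanishes outside $[T/4,T]\times[0,x_0]$. Set
$$
E=\iint\omega_0R\,dx\,dt,\qquad I_1=[5T/8,7T/8].
$$
The constants $C$ below do not depend on $\theta$ or on $\lambda\in K$.

*Step 1.* Substituting $h=\sigma_1x$ and using $\sigma_ix=r_ih$, we obtain
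$$
\int_{T/2}^T\int_0^{h_0}|D_{\mu+e_i}(t,h)-D_\mu(t,r_ih)|_{\mathbb T}\,dh\,dt\le CE .\tag{12}
$$
The $r_i$ are smaller than $1$ and bounded away from $0$ on $K$. Induction on $|\mu|$ therefore gives
$$
\int_{T/2}^T\int_0^{h_0}|D_\mu(t,h)-D_0(t,r^\mu h)|_{\mathbb T}\,dh\,dt\le CE .\tag{13}
$$

*Step 2.* Choose $h_1>0$ such that $h_1/r_2$ and $h_1/(1-r_2)$ are at most $h_0/3$ on $K$. We claim that
$$
\int_{I_1}|D_0(t,a+a')-D_0(t,a)-D_0(t,a')|_{\mathbb T}\,dt\le CE\qquad\text{for all }a,a'\in[0,h_1].\tag{14}
$$
Take $\mu=0$ and $i=2$ in (12), and denote its variables by $s_0$ and $s_0-s_1$. The expression inside the norm becomes
$$
Z(s_0,s_1)=\theta_{e_2}(s_1)+(\theta_0-\theta_{e_2})(s_0)-\theta_0\bigl((1-r_2)s_0+r_2s_1\bigr).
$$
For $t\in I_1$ and $h\in[h_0/3,2h_0/3]$, form the alternating sum of $Z$ over the four points
$$
s_0=t+r_2h-\frac{\epsilon a}{1-r_2},\qquad s_1=t-(1-r_2)h-\frac{\epsilon'a'}{r_2},\qquad\epsilon,\epsilon'\in\{0,1\}.
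$$
The first two terms of $Z$ cancel. Up to sign, the third leaves
$$
\theta_0(t-a-a')-\theta_0(t-a)-\theta_0(t-a')+\theta_0(t),
$$
which is the expression in (14). All four points satisfy $s_0\in[T/2,T]$ and $0\le s_0-s_1\le h_0$. Each of the maps $(t,h)\mapsto(s_0,s_0-s_1)$ has Jacobian $1$. Integrating over $t$ and $h$ and using (12) proves (14).

*Step 3.* Let $h_2=h_1/\sum|p_\mu|$. Write $P=P_+-P_-$, where $P_\pm$ have nonnegative coefficients and no monomial in common. From (13) and repeated use of (14) we get
$$
\int_{I_1}\int_0^{h_2}\Bigl|\sum_\mu p_\mu D_\mu(t,h)-D_0(t,P_+(r)h)+D_0(t,P_-(r)h)\Bigr|_{\mathbb T}\,dh\,dt\le CE .
$$
If $P(r)=0$, the last two terms cancel. Let $\omega_1\ge0$ be a nonzero continuous function supported in $I_1\times[0,h_2/\max_K\sigma_1]$. Then there is a constant $C_1$ such that
$$
J_0(\lambda,\theta):=\iint(C_1\omega_0R-\omega_1\Theta)\,dx\,dt\ge0
$$
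for all $\theta$ and all $\lambda\in K$ with $P(r(\lambda))=0$.

*Step 4.* Suppose that $P(r)\ne0$, and take $\theta_\mu(t)=\xi r^\mu t$. Then $R=0$ and $\Theta=|\xi P(r)\sigma_1x|_{\mathbb T}$. Hence $J_0\to-\frac14\iint\omega_1$ as $\xi\to\infty$.

Rounding all angles to multiples of $1/Q$ changes $J_0$ by at most $C/Q$, uniformly in $\xi$. Fix $Q$ with $C/Q\le\frac18\iint\omega_1$, and let $\mathcal V=(Q^{-1}\mathbb Z/\mathbb Z)^{\mathcal M}$. After multiplying $J_0$ by $8/\iint\omega_1$, its infimum over $\mathcal V$-valued controls satisfies both asserted inequalities. We denote the rescaled integrand by
$$
\ell_0\bigl(t,x,v(t),(v(t-\sigma_ix))_{i=1}^n\bigr).
$$

*Step 5.* Let $q=|\mathcal V|$, and let $\mathbf e_v$ be the unit vectors of $\mathbb R^{\mathcal V}$. Take $f=0$, $b_i(t,v)=\mathbf e_v$ and $y_i^0\equiv\mathbf e_0$. The state $y_i(t,x)$ is always a unit vector. On the supports of the weights it equals $\mathbf e_{v(t-\sigma_ix)}$ for $\lambda\in K$. The function
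$$
\ell(t,x,y,v)=\max_{a\in\mathcal V^n}\Bigl(\ell_0(t,x,v,a)-2\|\ell_0\|_\infty\sum_{i=1}^n(1-y_{i,a_i})\Bigr)
$$
is convex and piecewise affine in $y$. It equals $\ell_0(t,x,v,a)$ at $y=(\mathbf e_{a_1},\dots,\mathbf e_{a_n})$. So (2) coincides with the rescaled functional $J_0$. ∎

Together with Corollary 1, this gives an exact criterion.

**Corollary 2.** *Let $m=n$.*

1. *The value function is continuous at a given $\lambda\in\Lambda$ for all problems satisfying Assumption 1 if and only if the ratios $r(\lambda)$ are algebraically independent over $\mathbb Q$. The same equivalence holds for the subclass with finite $W$, $f=0$ and $\ell$ convex in $y$.*
2. *There is a single problem, with $f=0$ and an infinite compact set $W$, whose value function is continuous exactly at the points with algebraically independent ratios.*

*Proof.* Sufficiency in 1 is Corollary 1. For necessity, apply Theorem 2 with a polynomial that vanishes at $r(\lambda)$ and a compact neighborhood $K$ of $\lambda$. The points with $P(r)\ne0$ are dense, so $\nu$ is discontinuous at $\lambda$.

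For 2, enumerate all pairs $(K_j,P_j)$ of closed rational boxes in $\Lambda$ and nonconstant integer polynomials. Let $\mathcal V_j$, $\ell_{0,j}$ and $\nu_j$ come from Theorem 2. Put $\varepsilon_j=2^{-j}/\|\ell_{0,j}\|_\infty$ and $W=\prod_j\mathcal V_j$.

Choose a continuous injection $\iota\colon W\to\mathbb R$, and take $q=1$, $b_i(t,w)=\iota(w)$ and $y_i^0\equiv\iota(0)$. The sum $\sum_j\varepsilon_j\ell_{0,j}$ defines a continuous running cost for states in $\iota(W)^n$. We extend it to all states by Tietze's theorem.

The components of the control can be optimized separately, so $\nu=\sum_j\varepsilon_j\nu_j$. This series converges uniformly, and its terms are upper semicontinuous by Lemma 2. If $P_j(r(\lambda))=0$ and $\lambda$ is interior to $K_j$, it follows that
$$
\limsup\nu(\tilde\lambda)\le\nu(\lambda)-\varepsilon_j
$$
as $\tilde\lambda\to\lambda$ with $P_j(r(\tilde\lambda))\ne0$. Thus $\nu$ is discontinuous at every point with algebraically dependent ratios. At all other points it is continuous by Corollary 1. ∎

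## 6. Conclusion

For the boundary-switched systems (1) with costs (2), the Lipschitz stability that [9] establishes for initial data, costs and constraints does not extend to the wave speeds. Even continuity can fail, with linear dynamics, a convex cost and no constraint besides integrality. The failure is nevertheless confined to algebraic relations between the ratios of the speeds. On compact sets, all jumps above a given size lie on a single algebraic hypersurface defined over $\mathbb Q$. For positive speeds, algebraic independence of the ratios is exactly the condition under which every such problem has a continuous value.

Our argument gives no explicit modulus of continuity, and we have proved necessity only for positive speeds. Reflections at both ends, terminal costs and outflow costs are not covered. They lead to parallel forms in Lemma 1, to which Lemma 3 does not apply. An extension to these cases would be the next step towards networks.

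## References

[1] M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.*, 47:549–595, 1993.

[2] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, Berlin, 1998.

[3] R. Bonalli, B. Hérissé and E. Trélat. Continuity of Pontryagin extremals with respect to delays in nonlinear optimal control. *SIAM J. Control Optim.*, 57:1440–1466, 2019.

[4] P. Candela and O. Sisask. Convergence results for systems of linear forms on cyclic groups and periodic nilsequences. *SIAM J. Discrete Math.*, 28:786–810, 2014.

[5] E. Croot. The minimal number of three-term arithmetic progressions modulo a prime converges to a limit. *Canad. Math. Bull.*, 51:47–56, 2008.

[6] B. Green and T. Tao. The quantitative behaviour of polynomial orbits on nilmanifolds. *Ann. of Math.*, 175:465–540, 2012.

[7] B. Green, T. Tao and T. Ziegler. An inverse theorem for the Gowers $U^{s+1}[N]$-norm. *Ann. of Math.*, 176:1231–1372, 2012.

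[8] M. Gugat. Parametric disjunctive programming: one-sided differentiability of the value function. *J. Optim. Theory Appl.*, 92:285–310, 1997.

[9] M. Gugat and F. M. Hante. Lipschitz continuity of the value function in mixed-integer optimal control problems. *Math. Control Signals Syst.*, 29:3, 2017.

[10] F. M. Hante. Relaxation methods for hyperbolic PDE mixed-integer optimal control problems. arXiv:1509.04052, 2015.

[11] F. M. Hante and S. Sager. Relaxation methods for mixed-integer optimal control of partial differential equations. *Comput. Optim. Appl.*, 55:197–225, 2013.

[12] J.-L. Joly, G. Métivier and J. Rauch. Trilinear compensated compactness and nonlinear geometric optics. *Ann. of Math.*, 142:121–169, 1995.

[13] Y. Peterzil and S. Starchenko. o-minimal flows on nilmanifolds. *Duke Math. J.*, 170:3935–3976, 2021.

[14] M. S. Raghunathan. *Discrete Subgroups of Lie Groups*. Springer, New York, 1972.

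[15] J. F. Rosenblueth, J. Warga and Q. J. Zhu. On the characterization of properly relaxed delayed controls. *J. Math. Anal. Appl.*, 1997. doi:10.1006/jmaa.1997.5379.

[16] E. Stepanov. Relaxation of optimal control problems with shifted controls. *J. Nonlinear Convex Anal.*, 3:207–230, 2002.

[17] T. Tao. *Higher Order Fourier Analysis*. American Mathematical Society, Providence, 2012.

[18] A. C. Williams. Marginal values in mixed integer linear programming. *Math. Program.*, 44:67–75, 1989.
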